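# Simultaneously sparse expansions beyond the spread of a dictionary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gribonval and Nielsen showed that an expansion with fewer terms than half the *spread* of the dictionary is the sparsest one for every $\ell^t$ criterion, $0\le t\le1$. We ask what remains of this for an arbitrary signal. In dimension $N$ with spread $Z$, we prove that the best list of $r$ expansions is optimal for all $t\in[\sigma,\tau]$ up to a factor of order
$$(N/Z)^{\tanh\left(\frac1{2r}\ln\frac\tau\sigma\right)},$$
and that this is sharp for unions of two orthonormal bases. On the whole range $[0,1]$, no short list has a better worst case than Basis Pursuit. We then determine how many expansions are needed to come within a fixed factor $\Lambda>1$ on $[0,1]$. For unions of $L$ orthonormal bases the answer is $LN^{2+o(1)}$, whatever the value of $\Lambda$, although there can be exponentially many exact minimizers.

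**Keywords:** Sparse decomposition, dictionary, spread, coherence, Basis Pursuit, simultaneous optimization.

## 1. INTRODUCTION

A signal has many expansions in a redundant dictionary, and which one is sparsest depends on how sparseness is measured. Let $\mathcal D=\{g_k\}$ be a family of $K>N$ unit vectors spanning $\mathbb R^N$, $N\ge2$. An *expansion* of $f$ is a sequence $c$ with $f=\sum_kc_kg_k$. Its *cost* at $t\in[0,1]$ is $\|c\|_t^t=\sum_k|c_k|^t$, with $0^0=0$, and $|f|_t^t$ denotes the least cost. The expansions of $0$ form the kernel $\mathrm{Ker}(\mathcal D)$.

Gribonval and Nielsen [1] introduced the *spread*
$$Z^1(\mathcal D):=\inf\{\|z\|_1/\|z\|_\infty:\ 0\ne z\in\mathrm{Ker}(\mathcal D)\}.$$
They showed that $Z^1\ge1+1/M$, where $M(\mathcal D)=\max_{k\ne l}|\langle g_k,g_l\rangle|$ is the coherence. Extending [2, 3], they proved that an expansion with fewer than $Z^1/2$ terms minimizes all the costs at once. This matters because the exponent suited to a signal is not known beforehand.

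The same difficulty arises for every signal, however many terms it needs. We therefore ask: *how close to sparsest can one expansion, or a few, be for all exponents at once?*

Call $c$ *$\Lambda$-sparsest at $t$* if $\|c\|_t^t\le\Lambda|f|_t^t$. A *$\Lambda$-list on $[\sigma,\tau]$* is a set of expansions of $f$ that contains a $\Lambda$-sparsest one at each $t\in[\sigma,\tau]$. Let $\Lambda_r(\mathcal D;\sigma,\tau)$ be the infimum of the $\Lambda$ for which every $f$ has such a list with at most $r$ members.

**THEOREM 1.1.** *Let $0\le\sigma<\tau\le1$, $r\ge1$, and*
$$\gamma:=\tanh\Big(\frac1{2r}\ln\frac\tau\sigma\Big),\qquad\text{with }\gamma:=1\text{ if }\sigma=0.$$

1. *Every dictionary satisfies*
$$\Lambda_r(\mathcal D;\sigma,\tau)\le\min\big\{N^\gamma,\ 26\,(N/Z^1(\mathcal D))^\gamma\big\}.$$
2. *If $1\le Z\le\kappa_0\sqrt N$ and $r\le\kappa_0N/Z$, some union $\mathcal D$ of two orthonormal bases satisfies*
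$$Z^1(\mathcal D)\ge Z,\qquad M(\mathcal D)\le\frac1Z+4\sqrt{\frac{\ln N}N},\qquad\Lambda_r(\mathcal D;\sigma,\tau)\ge\kappa_0(N/Z)^\gamma.$$

Throughout, $\kappa,\kappa_0,\kappa_1,C,C_0$ are positive absolute constants. A union of two orthonormal bases has $Z^1\le1+\sqrt N$, so part 2 covers all possible spreads up to a constant. For a single expansion, $\gamma=(\tau-\sigma)/(\tau+\sigma)$.

When $\sigma=0$, the bound does not improve with $r$. Let $R_\Lambda(\mathcal D)$ be the least $r$ such that every $f$ has a $\Lambda$-list on $[0,1]$ with at most $r$ members. The obvious estimate is $R_\Lambda\le\binom KN$.

**THEOREM 1.2.** *Let $0<\varepsilon\le1$ and $\Lambda\ge1$.*

1. *Every dictionary satisfies $R_{1+\varepsilon}(\mathcal D)\le C\varepsilon^{-2}KN\ln^3N$.*
2. *For $N\ge N_0(\Lambda,\varepsilon)$ and every even $L$, some union of $L$ orthonormal bases has $R_\Lambda(\mathcal D)\ge LN^{2-\varepsilon}$. For $L=2$ it can be chosen with $Z^1(\mathcal D)\ge\kappa_0\sqrt N$.*
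3. *For large $N$, some union of two orthonormal bases with $Z^1(\mathcal D)\ge\kappa_0\sqrt N$ has $R_1(\mathcal D)\ge2^{\kappa_0N}$.*

The closest earlier work is [4], which extends the theorem of [1] to a large class of sparseness measures, still for highly sparse signals. Instance optimality estimates [5, 6] treat signals close to highly sparse ones, and we use their null space argument. Peng, Yue and Li [7] showed that $\ell^t$ minimizers are $\ell^0$ minimizers below a data-dependent value of $t$.

Lists that serve all $\ell^p$ norms with $p\ge1$ are studied in combinatorial optimization [8, 9]. There $1/p$ is bounded, and Hölder's inequality on short intervals gives lists of logarithmic length. That argument gives no finite bound on $[0,1]$. Part 3 of Theorem 1.2 has an analogue for the penalty parameter of the Lasso [10]. We have not found the quantities $\Lambda_r$ and $R_\Lambda$ in the literature on dictionaries.

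Section 2 proves the upper bound in Theorem 1.1, Section 3 proves its sharpness, and Section 4 proves Theorem 1.2.

## 2. UPPER ESTIMATES IN TERMS OF THE SPREAD

### 2.1. Basic expansions

Fix $f\ne0$ and write $Z=Z^1(\mathcal D)$. Since any $N+1$ atoms are dependent, $Z\le N+1$. An expansion is *basic* if the atoms it uses are linearly independent. The basic expansions form a set $\mathcal V$ with at most $\binom KN$ elements.

For each $t$, a minimizer of smallest support is basic. Otherwise we could move it along a kernel vector with support inside its own. The cost is concave until a coefficient vanishes, so we would reach a minimizer of smaller support. Hence $|f|_t^t=\min_{c\in\mathcal V}\|c\|_t^t$, which is continuous on $[0,1]$.

### 2.2. General results

**LEMMA 2.1.** *Let $0<s\le v\le t\le1$ and let $c$ be a basic minimizer at $v$. Then*
$$\|c\|_s\le N^{1/s-1/t}|f|_t,\qquad\|c\|_t\le|f|_s,\tag{1}$$
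$$\|c\|_t^t\le|f|_t^t+6\,(Z/4)^{1-t/s}|f|_s^t.\tag{2}$$

*Proof.* Let $a$ and $b$ be basic minimizers at $s$ and $t$. Hölder's inequality gives
$$\|c\|_s\le N^{1/s-1/v}\|c\|_v\le N^{1/s-1/v}\|b\|_v\le N^{1/s-1/t}\|b\|_t.$$
Also $\|c\|_t\le\|c\|_v\le\|a\|_v\le\|a\|_s$. This proves (1).

Let $I$ index the $\lfloor Z/4\rfloor$ largest entries of $a$. The other entries are at most $(Z/4)^{-1/s}|f|_s$ in modulus, so
$$\|a_{I^c}\|_u\le(Z/4)^{1/u-1/s}|f|_s\qquad(u\ge s).$$
Every kernel vector satisfies $\|z\|_u^u\ge Z\|z\|_\infty^u$ for $0<u\le1$. Consequently
$$\|z_I\|_u^u\le\tfrac14\|z\|_u^u,\qquad\|z\|_t\le Z^{1/t-1/v}\|z\|_v.\tag{3}$$

Put $\theta=(Z/4)^{1/t-1/s}|f|_s$. Applying (3) to $a-b$ gives
$$\|a_I\|_t^t\le\|b_I\|_t^t+\tfrac13\big(\|a_{I^c}\|_t^t+\|b_{I^c}\|_t^t\big),$$
so $\|a\|_t^t\le|f|_t^t+\frac43\theta^t$.

Now take $z=c-a$. From $\|c\|_v\le\|a\|_v$ we get $\|z_{I^c}\|_v^v-\|z_I\|_v^v\le2\|a_{I^c}\|_v^v$. Thus
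$$\|c-a\|_v\le4^{1/v}(Z/4)^{1/v-1/s}|f|_s.\tag{4}$$
By (3), $\|c-a\|_t^t\le4\theta^t$. Adding this to the estimate for $a$ proves (2). □

*Proof of Theorem 1.1, part 1.* Suppose first that $\sigma>0$. Cutting $[\sigma,\tau]$ into $r$ intervals with equal endpoint ratios reduces the statement to $r=1$.

Let $\Lambda>1$, and suppose that every basic expansion fails to be $\Lambda$-sparsest somewhere in $[\sigma,\tau]$. Let $F_-$ be the set of $v\in[\sigma,\tau]$ at which some basic minimizer fails at a smaller exponent of the interval. Define $F_+$ in the same way with larger exponents.

These sets cover the interval, with $\tau\in F_-$ and $\sigma\in F_+$. They are closed, because $\mathcal V$ is finite and a minimizer at $v$ does not fail near $v$. They therefore share a point $v$.

We obtain $s<v<t$ and two basic minimizers at $v$, one failing at $s$ and one at $t$. By (1),
$$\Lambda^{1/s}|f|_s<N^{1/s-1/t}|f|_t,\qquad\Lambda^{1/t}|f|_t<|f|_s.$$
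Multiplying gives $\Lambda<N^{(t-s)/(t+s)}\le N^\gamma$.

By (2), the second inequality can be replaced with
$$\Big(\frac{\Lambda-1}6\Big)^{1/t}|f|_t<(Z/4)^{1/t-1/s}|f|_s.$$
Multiplying again gives $\Lambda<1+6(4N/Z)^\gamma\le26(N/Z)^\gamma$, since $N/Z\ge1/2$.

The case $\sigma=0$ follows by letting $\sigma\to0$, using continuity and the finiteness of $\mathcal V$. □

### 2.3. Basis Pursuit

On $[0,1]$, linear programming already achieves the order $N/Z$.

**COROLLARY 1.** *A basic $\ell^1$ minimizer $c$ satisfies*
$$\|c\|_s^s\le\big(1+4(2N/Z)^{1-s}\big)|f|_s^s\qquad(0\le s\le1).$$

*Proof.* The vector $c-a$ has at most $2N$ nonzero entries, so $\|c-a\|_s^s\le(2N)^{1-s}\|c-a\|_1^s$. Apply (4) with $v=1$, and pass to the limit for $s=0$. □

By part 2 of Theorem 1.1, no list of at most $\kappa_0N/Z$ expansions improves this worst case on $[0,1]$ by more than a constant, however it is computed.

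## 3. SHARPNESS FOR UNIONS OF TWO BASES

### 3.1. From affine spaces to dictionaries

A *model* is an affine subspace $\mathcal A=y_0+V$ of $\mathbb R^n$ that does not contain $0$. Its points play the role of expansions. Its spread is $Z^1(V)=\inf_{0\ne v\in V}\|v\|_1/\|v\|_\infty$. Let $P_V$ be the orthogonal projection onto $V$. Repeating every coordinate $q$ times multiplies the costs and the spread by $q$, and makes the entries of $P_V$ at most $1/q$ in modulus.

The next lemma realizes every model in a pair of bases. Its random step is a relative form of Kashin's theorem [11], proved by the usual net argument, as in [12].

**LEMMA 3.1.** *Let $\mathcal A$ be a model in $\mathbb R^n$ and let $N\ge C_0n$. There are a union $\mathcal D$ of two orthonormal bases of $\mathbb R^N$ and a signal $f$ with the following properties.*

- *For each $y\in\mathcal A$, some expansion $c$ of $f$ has $\|c\|_t^t=2\|y\|_t^t$ for all $0<t\le1$.*
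- *For each expansion $c$ of $f$, some $y\in\mathcal A$ has $\|c\|_t^t\ge2\|y\|_t^t$ for all $0<t\le1$.*
- *$Z^1(\mathcal D)\ge\min\{Z^1(V),\kappa_1\sqrt N\}$ and $M(\mathcal D)\le\max_{i,j}|(P_V)_{ij}|+4\sqrt{\ln N/N}$.*

*Proof.* Regard $\mathbb R^n$ as a coordinate subspace of $\mathbb R^N$. Let $U'$ vanish on $V$ and be a Haar random orthogonal map on $V^\perp$. Since $\dim V^\perp\ge N/2$, concentration on the sphere gives
$$\mathbb P\big(|\langle U'a,b\rangle|>u\big)\le2e^{-Nu^2/4}$$
for unit vectors $a,b$.

Let $m=\lceil\alpha N\rceil$. Using $1/4$-nets, the probability that some $m\times m$ submatrix of $U'$ has norm above $1/2$ is at most $2\binom Nm^29^{2m}e^{-N/64}$. This is below $1/2$ for a small absolute $\alpha$ and large $N$. Some entry exceeds $4\sqrt{\ln N/N}$ with probability at most $2N^{-2}$. Fix $U'$ avoiding both events.

Let $W=\{(U'x,x):x\in V^\perp\}$. For a unit $x\in V^\perp$ put $x'=U'x$. Truncating $x$ and $x'$ to their $m$ largest entries gives
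$$1=\langle U'x,x'\rangle\le\tfrac12+(\|x\|_1+\|x'\|_1)/\sqrt m.$$
Hence $\|w\|_1\ge\sqrt{m/8}\,\|w\|_2$ on $W$.

Choose $C_0$ so that $m\ge256n$. If $J$ indexes the $2n$ largest entries of $0\ne w\in W$, then $\|w_J\|_1\le\frac13\|w_{J^c}\|_1$. With $\theta=\min_{k\in J}|w_k|$, it follows as in [4] that
$$\|w_J\|_t^t\le\theta^{t-1}\|w_J\|_1\le\tfrac13\theta^{t-1}\|w_{J^c}\|_1\le\tfrac13\|w_{J^c}\|_t^t.$$
So any $2n$ coordinates carry at most a quarter of the cost of $w$, and
$$\|(y,y)+w\|_t^t\ge2\|y\|_t^t+\tfrac12\|w\|_t^t\qquad(y\in\mathbb R^n,\ w\in W).\tag{5}$$

Let $\mathcal D$ consist of the canonical basis and the columns of $-U$, where $U=P_V+U'$, and put $f=y_0-Uy_0$. The expansions of $f$ are exactly the vectors $(y,y)+w$ with $y\in\mathcal A$ and $w\in W$. The first two properties follow from (5). The spread bound follows from (5) with $t=1$ and $y\in V$, and the coherence bound from the definition of $U$. □

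Kashin's theorem states that $\mathbb R^{2d}$ has a $d$-dimensional subspace on which $\|y\|_1\ge\sqrt{2\kappa d}\,\|y\|_2$, with $\kappa\in(0,1)$ absolute. Let $E_d$ map $\mathbb R^d$ onto it with $\|E_dx\|_2=\sqrt{2d}\,\|x\|_2$. Hölder's inequality gives
$$2\kappa d\,\|x\|_2^t\le\|E_dx\|_t^t\le2d\,\|x\|_2^t\qquad(0<t\le1).\tag{6}$$
The range of $E_d$ has spread at least $\kappa\sqrt{2d}$. Shorter vectors are padded with zeros before $E_d$ is applied.

### 3.2. The extremal signals

*Proof of Theorem 1.1, part 2.* Put $q=\lceil Z\rceil$, $d=\lfloor N/(3C_0q)\rfloor$ and $\rho=2d$. For small $\kappa_0$ we have $d\ge\max\{r,N/(12C_0Z)\}$. We may assume $\sigma>0$, since $\sigma=0$ can be replaced with a value so small that $\rho^\gamma\ge d$.

Let $t_j=\tau(\sigma/\tau)^{j/r}$ for $0\le j\le r$. Then
$$\frac1{t_j}-\frac1{t_{j-1}}=\gamma\Big(\frac1{t_j}+\frac1{t_{j-1}}\Big).\tag{7}$$
Put $\Gamma=\rho^\gamma$ and define
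$$H_0=1,\qquad H_{j+1}=\Gamma^{1/t_j}H_j,\qquad h_{j+1}=\rho^{-1/t_j}H_j.$$
By (7), $h_j=\Gamma^{1/t_j}h_{j+1}$ for $1\le j\le r$.

Consider the model parametrized by $x\in\mathbb R^r$, with $x_{r+1}=0$, whose coordinates are
$$\big(H_i(x_i-x_{i+1})\big)_{i=1}^r\qquad\text{and}\qquad E_d\big(h_i(1-x_i)\big)_{i=1}^r.$$
We claim that every list of $r$ points loses a factor of at least $\kappa\Gamma/6$ at some $t_j$. This is trivial if $\Gamma<2$, so assume $\Gamma\ge2$. Then $h_i\ge2h_{i+1}$.

Take $x_i=1$ for $i\le j$ and $x_i=0$ otherwise. By (6), the cost of this point at $t_j$ is at most
$$H_j^{t_j}+\rho(2h_{j+1})^{t_j}\le3H_j^{t_j}.$$

Now let $x$ be arbitrary and $j<k$. If $|x_{j+1}|\ge1/2$, the cost at $t_j$ is at least
$$H_{j+1}^{t_j}\sum_{i>j}|x_i-x_{i+1}|^{t_j}\ge\tfrac12\Gamma H_j^{t_j}.$$
Otherwise $|1-x_{j+1}|\ge1/2$. Since $h_{j+1}\ge h_k$, the cost at $t_k$ is then at least
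$$\kappa\rho(h_k/2)^{t_k}\ge\tfrac12\kappa\Gamma H_k^{t_k}.$$
So no point loses less than $\kappa\Gamma/6$ at two of the $r+1$ exponents, which proves the claim.

Repeat each coordinate $q$ times and apply Lemma 3.1, with $n\le3dq\le N/C_0$. Since $\Gamma\ge(N/Z)^\gamma/(6C_0)$, the result follows. □

### 3.3. The Dirac–Fourier dictionary

The loss also occurs in the most classical incoherent dictionary.

**EXAMPLE 1.** *For the Dirac–Fourier dictionary of $\mathbb C^N$ with $N$ prime,*
$$\big(\tfrac14-o(1)\big)\sqrt{N/\ln N}\le\Lambda_1(\mathcal D;0,1)\le1+8\sqrt N.$$

*Proof.* The proof of Corollary 1 applies over $\mathbb C$ here, because there are only $2N$ atoms. With $Z^1\ge1+\sqrt N$, it gives the upper bound.

The periodized Gaussian $g(j)=\sum_{l\in\mathbb Z}e^{-\pi(j+lN)^2/N}$ is fixed by the Fourier matrix $F$ (see [12]). It satisfies $g(j)\le3e^{-\pi j^2/N}$ for $|j|\le N/2$. Let $x$ be its restriction to $|j|\le J:=\sqrt{N\ln N}$, and put $f=x-Fx$.

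The expansion $(x-g,g-x)$ shows that $|f|_1\le6N^{-2}$. The expansion $(x,-x)$ has at most $4J+2$ terms, but its $\ell^1$ norm is at least $2$. By Tao's theorem [13], every nonzero kernel vector has at least $N+1$ nonzero entries. Hence $f\ne0$ for large $N$, and every other expansion has at least $N-4J-1$ terms. □

## 4. LISTS THAT SERVE EVERY EXPONENT

### 4.1. A polynomial upper bound

A coefficient of size $e^{\pm h}$ changes its role when $t$ passes through values of order $1/h$. There may be exponentially many basic expansions, but their coefficients involve few such scales. The next lemma is a quantitative analogue of Abhyankar's bound [14] on the rank of a valuation.

**LEMMA 4.1.** *Let $\mathcal S=\{|\ln|c_k||:c\in\mathcal V,\ c_k\ne0\}$. If $h_1,\dots,h_m\in\mathcal S$ satisfy $h_1\ge1$ and $h_{i+1}\ge2h_i$, then $m\le CKN\ln N$.*

*Proof.* By Cramer's rule, $e^{h_i}=|P_i/Q_i|$, where $P_i,Q_i$ are nonzero maximal minors of the matrix $(g_1,\dots,g_K,f)$. This matrix has $n=N(K+1)$ entries. For $J\subset\{1,\dots,m\}$ put
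$$\Pi_J=\prod_{i\in J}P_i\prod_{i\notin J}Q_i.$$
The subset sums of the $h_i$ are $1$-separated, so each $|\Pi_J|$ exceeds the sum of all the smaller ones. The $2^{2^m}$ subset sums of the $\Pi_J$ are therefore distinct.

Each such sum is the value of an integer polynomial in the $n$ entries, with degree at most $mN$ and coefficients at most $(2\cdot N!)^m$ in modulus. Counting these polynomials and taking logarithms gives
$$2^m\le2mN^2\binom{mN+n}n\le2mN^2\big(e(1+mN/n)\big)^n.$$
If $\mu=m/n\ge1$, taking $n$-th roots yields $2^\mu\le C\mu^2N$. Hence $\mu\le C\ln N$. □

*Proof of Theorem 1.2, part 1.* Rescale $f$ so that $\min_{c\in\mathcal V}\|c\|_\infty=1$. Then $1\le|f|_t^t\le N$ for all $t$. By Lemma 4.1 and a greedy choice,
$$\mathcal S\subset[0,1)\cup\bigcup_{i=1}^m[h_i,2h_i),\qquad m\le CKN\ln N.$$
Put $\eta=\varepsilon/12$, $\lambda=\ln(N/\eta)$ and $h_0=1/2$. Call the intervals $[\eta/(2h_i),\lambda/h_i]\cap[0,1]$, $0\le i\le m$, *critical*. By the bound $N^\gamma$ of Theorem 1.1, each has a $(1+\varepsilon)$-list of length
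$$\lceil\varepsilon^{-1}\ln N\,\ln(2\lambda/\eta)\rceil\le C\varepsilon^{-2}\ln^2N.$$

The rest of $[0,1]$ consists of at most $m+1$ intervals. Let $G$ be one of them. Each coefficient of each basic expansion satisfies one of the following throughout $G$:
$$|c_k|^t\le\eta/N,\qquad e^{-\eta}\le|c_k|^t\le e^\eta,\qquad|c_k|^t>N.$$
If $c\in\mathcal V$ is a minimizer somewhere in $G$, the third case cannot occur. For $t,u\in G$ we then have
$$\|c\|_t^t\le e^{2\eta}\|c\|_u^u+\eta\le e^{3\eta}\|c\|_u^u.$$
Apply this to a minimizer at $u$, and with $t,u$ exchanged to a minimizer at $t$. It follows that the first is $e^{6\eta}$-sparsest on all of $G$. Since $e^{6\eta}\le1+\varepsilon$, one expansion serves $G$. □

### 4.2. A matching lower bound

We store nearly $N^2$ scales in a matrix, in such a way that a cheap expansion can read only boundedly many of them.

*Proof of Theorem 1.2, part 2.* Fix an integer $A$ with $4/(A+2)<\varepsilon$, and put
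$$\ell=2A,\qquad m=\lceil8\Lambda(\ell+1)/\kappa\rceil,\qquad\mu=m^\ell.$$
For an integer $b\ge m$ put
$$d=\mu(\mu+1)b^A,\qquad\nu=\ell b+m,\qquad n=2d\nu^2.$$
Take the largest $b$ with $C_0n\le N$. For $N\ge N_0(\Lambda,\varepsilon)$ we have $n\ge N/(2C_0)$ and
$$T:=\tfrac L2(b^\ell-1)\ge LN^{2-\varepsilon}.$$

These integers are now fixed, and a parameter $\delta$ tends to $0$. The symbols $O$ and $o$ refer to this limit. We use the exponents $t_j=\delta^{3j}$, $1\le j\le T$.

*Step 1: a table.* Write $[b]=\{1,\dots,b\}$. Choose vectors $\theta_\beta\in\mathbb R^m$, $\beta\in[b]$, any $m$ of which are independent. Choose vectors $\psi_w\in\mathbb R^\mu$, indexed by words $w\in[b]^\ell$, any $\mu$ of which are independent. Give each word a label $j(w)\in\{0,\dots,T\}$, and set
$$p_w=\exp(-\delta^{1-3j(w)}),\qquad q_w=\exp(-\delta^{-1-3j(w)}),\qquad y_w=(p_w,q_w\psi_w).$$

We factor this table as a branching program, in the standard way [15]. For $i<A$, let $X_i$ have a basis $(e_u)$ indexed by words of length $i$. For $i\ge A$, let $X_i$ be the space of functions $[b]^{\ell-i}\to\mathbb R^{1+\mu}$. Define $S_{i,\beta}:X_{i-1}\to X_i$ as follows:

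- for $i<A$, it sends $e_u$ to $e_{u\beta}$;
- for $i=A$, it sends $e_u$ to the function $u'\mapsto y_{u\beta u'}$;
- for $i>A$, it fixes the first letter of the argument to be $\beta$.

These maps have norm $O(1)$. We have $X_0=\mathbb R$ and $S_{\ell,w_\ell}\cdots S_{1,w_1}1=y_w$.

*Step 2: a linear system.* The unknowns are $x_{i,\beta}\in(\mathbb R^m)^{\otimes(\ell-i)}\otimes X_{i-1}$, for $1\le i\le\ell$ and $\beta\in[b]$, and $x_*\in\mathbb R^\mu$. With $u_i=\sum_\beta(\mathrm{Id}\otimes S_{i,\beta})x_{i,\beta}$, impose
$$u_{i-1}=\sum_\beta\theta_\beta\otimes x_{i,\beta}\quad(2\le i\le\ell),\qquad u_\ell=(1,x_*).\tag{8}$$
The *blocks* of a solution are the $x_{i,\beta}$ and $m$ copies of $x_*$. There are $\nu$ blocks, each of dimension at most $d$. Let $\Phi_t$ be the sum of the $t$-th powers of their Euclidean norms.

Each word $w$ gives a solution with $x_*=q_w\psi_w/p_w$ and
$$x_{i,w_i}=p_w^{-1}\,\theta_{w_{i+1}}\otimes\cdots\otimes\theta_{w_\ell}\otimes S_{i-1,w_{i-1}}\cdots S_{1,w_1}1,$$
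the other blocks being zero. If $j(w)=j\ge1$, then $p_w^{-t_j}=e^\delta$ and $q_w^{t_j}=e^{-1/\delta}$. This solution therefore has
$$\Phi_{t_j}\le\ell+o(1).\tag{9}$$

*Step 3: no solution has $\Phi_{t_j}\le m/2$ and $\Phi_{t_k}\le m/2$ with $j<k$.* Suppose one does, and put $\omega=2^{-1/t_k}$. Then $\|x_*\|\le\omega$, and every block has norm at most $m^{1/t_j}$. For each $i$ there is also a set $B_i$ of $m$ letters outside which $\|x_{i,\beta}\|\le\omega$.

Let $(\theta^*_{i,\beta})$ be the basis dual to $(\theta_\beta)_{\beta\in B_i}$. By (8),
$$x_{i,\beta}=(\theta^*_{i,\beta}\otimes\mathrm{Id})u_{i-1}+O(\omega)\qquad(i\ge2,\ \beta\in B_i).$$
Substituting successively gives
$$(1,x_*)=\sum_{w\in B_1\times\cdots\times B_\ell}\xi_wy_w+O(\omega),$$
where $\xi_w=(\theta^*_{2,w_2}\otimes\cdots\otimes\theta^*_{\ell,w_\ell})x_{1,w_1}=O(m^{1/t_j})$.

The sum has $\mu$ terms. Its first coordinate provides a word with $|\xi_w|p_w\ge1/(2\mu)$. The other coordinates and the independence of the $\psi_w$ give $|\xi_w|q_w=O(\omega)$. For this word,
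$$1/p_w=O(m^{1/t_j}),\qquad q_w=O(2^{-1/t_k}).$$
For small $\delta$, the first relation forces $j(w)\le j$ and the second forces $j(w)\ge k$. This is a contradiction.

*Step 4: the dictionary.* Choose $L/2$ labelings, each with one word labeled $0$, that together use all the labels $1,\dots,T$. For each labeling, form a model by applying $E_d$ to every block and repeating all coordinates $\nu$ times. It has $n$ coordinates and spread at least $\kappa\sqrt n$.

Lemma 3.1 gives pairs $(\mathcal D_l,f_l)$ with $Z^1(\mathcal D_l)\ge\kappa_0\sqrt N$. Put $a=4d\nu$. By (6), each solution of (8) gives an expansion of $f_l$ with costs at most $a\Phi_t$. Conversely, each expansion $c$ gives a solution with $\kappa a\Phi_t\le\|c\|_t^t$ for all $t$.

The word labeled $0$ shows that $\|f_l\|=O(1)$. The last equation in (8) bounds $\Phi_1$ from below, so $1/\|f_l\|=O(1)$ as well.

Rotate the pairs so that all the $f_l/\|f_l\|$ equal one vector $f$, and then apply independent Haar orthogonal maps fixing $f$. Let $\mathcal D=\bigcup_l\mathcal D_l$. Given at most $N/2$ atoms, let $F_l$ be the projection onto $f^\perp$ of the span of those in $\mathcal D_l$. The $F_l$ are independent uniformly distributed subspaces, so their sum is almost surely direct. Their joint law depends only on their dimensions, and the number of choices of atoms does not depend on $\delta$. We can therefore fix the maps so that, for all these choices,
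$$\max_l\|v_l\|=O\Big(\Big\|\sum_lv_l\Big\|\Big)\qquad(v_l\in F_l).\tag{10}$$

Suppose that an expansion of $f$ is $\Lambda$-sparsest at $t_j$ and $t_k$, with $j<k$. By (9), both costs are at most $B:=\Lambda(\ell+1)a$. Since $a=2n/\nu$, we have $B\le N/4$ if $N_0$ is large. At most $N/2$ coefficients exceed $\omega':=(2B/N)^{1/t_k}$ in modulus.

By (10), the terms from $\mathcal D_l$ sum to $\lambda_lf_l+e_l$, with $e_l\perp f$ and $\|e_l\|=O(\omega')$. Since $\sum_l\lambda_l\|f_l\|=1$, some $l$ has $1/|\lambda_l|=O(1)$. From the terms in this $\mathcal D_l$, subtract the expansion of $e_l$ in one of its bases, and divide by $\lambda_l$.

We obtain an expansion of $f_l$ whose costs at $t_j$ and $t_k$ are at most $(1+o(1))(B+2B)\le4B$. The corresponding solution has $\Phi\le4\Lambda(\ell+1)/\kappa\le m/2$ at both exponents, contrary to Step 3. Hence $R_\Lambda(\mathcal D)\ge T$. □

### 4.3. Exact minimizers

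We use a standard device of binary programming: on the vertices of a cube, any quadratic function agrees with a concave one.

*Proof of Theorem 1.2, part 3.* Let $a\in\mathbb R^m$ be the unit vector proportional to $(1,2,\dots,2^{m-1})$, and let $P$ project onto $a^\perp$. The function $X(x)=\langle a,x\rangle$ is injective on $\{\pm1\}^m$ and positive at $2^{m-1}$ vertices. Choose $\mu>0$ below all these positive values. To each such vertex $x^*$ attach the exponent $t=1-\mu/X(x^*)\in(0,1)$.

Consider the model parametrized by $x\in\mathbb R^m$ with coordinates
$$1\pm x_i,\qquad1\pm\delta(Px)_i,\qquad1-2\mu\delta^2X(x).$$
Fix one of the chosen exponents and let $\delta\to0$. The minimizers stay in a bounded set. On that set, the cost of the first group exceeds $m2^t$ by at least a constant times the distance to $\{\pm1\}^m$. The remaining cost is $O(\delta)$-Lipschitz. The minimizers are therefore vertices.

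At a vertex, $\|Px\|_2^2=m-X^2$. Up to a term independent of the vertex, the cost is
$$t\delta^2\big((1-t)X^2-2\mu X\big)+O(\delta^4).$$
So $x^*$ is the unique minimizer for small $\delta$. Fix such a $\delta$ for all the chosen exponents, with $\delta\le1$ and $2\mu\delta^2\le1$.

To obtain a large spread, append the coordinates $H^k+(E_mx)_k/\sqrt{2m}$, $1\le k\le2m$. The spread becomes at least $\kappa\sqrt{2m}$. After subtracting the constant $\sum_kH^{kt}$, the added cost tends to $0$ uniformly on bounded sets as $H\to\infty$. For large $H$ it is everywhere at least
$$-\sum_k\min\{H^{kt},\|x\|_2H^{k(t-1)}\}\ge-\tfrac32\|x\|_2^t,$$
because at most one $k$ has $H^k/\|x\|_2\in(H^{-1/2},H^{1/2}]$.

The first group costs at least $2\|x\|_2^t-2m$. Hence the minimizers stay bounded and tend to $x^*$. For large $H$, the $2^{m-1}$ exponents thus have pairwise disjoint sets of minimizers. Apply Lemma 3.1 with $n=6m+1$ and the largest admissible $m$. □

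## 5. CONCLUSION

The spread controls the agreement of the $\ell^t$ criteria for all signals, and not only for highly sparse ones. The worst disagreement is a power of $N/Z^1$, with the exponent given in Theorem 1.1. On $[0,1]$, a union of $L$ bases can force $LN^{2+o(1)}$ substantially different sparsest expansions, and no more.

Apart from Corollary 1, the upper bounds assert existence and do not provide efficient algorithms. The examples of Section 4.2 have an extreme dynamic range, and this is unavoidable. If $\mathcal S\subset[0,H]$ with $H\ge2$, the argument of Section 4.1 needs only the critical interval $[\eta/H,1]$, and gives a list of length $O(\varepsilon^{-1}\ln N\ln(H/\varepsilon))$.

Finally, the examples of Section 3.2 reach the optimal order of the spread, but their coherence is optimal only up to a factor of order $\sqrt{\ln N}$. We do not know whether a perfectly incoherent pair of bases attains the exponent $\gamma$ when $\sigma>0$.
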